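\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\renewcommand\bibsection{\section*{References}}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip\noindent\textbf{Keywords:} #1}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\risk}{\mathsf{R}}
\newcommand{\cred}{\mathscr{C}}
\newcommand{\umu}{\overline{\mu}}

\begin{document}
\title{Consistency of the model-free generalized fiducial upper risk via one more observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Consistency of the MFGF upper risk}
\institute{}
\maketitle

\begin{abstract}
Starting from the model-free generalized fiducial (MFGF) decision theory of \citet{williams2024}, we give a short, self-contained proof of their concentration bound for the MFGF upper risk. A sample of size $n$ determines $n+1$ focal intervals. After one more observation is drawn, the $v$th smallest point lies in the closure of the $v$th interval. A single telescoping sum therefore compares the upper risk with an ordinary average of $n+1$ independent losses. This gives the pointwise consistency theorem, with an exponent more than four times as large, as well as uniform consistency. The sample size printed in the original uniform theorem needs a rescaling of the tolerance, as we show by an example.
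\keywords{credal set; Dempster-Hill procedure; empirical risk; total variation; upper prevision.}
\end{abstract}

\section{Introduction}

A decision maker who describes uncertainty by a set of probability measures can judge each action by its largest expected loss over that set. When the set is built from data, one would like this upper risk to approach the true risk as the sample grows. \citet{williams2024} obtained such guarantees for the model-free generalized fiducial (MFGF) credal set, with bounded data and convex losses. Their main result is a nonasymptotic concentration bound, and a uniform version is drawn from its proof. The aim of this article is to reach these results by a simpler argument.

The original proof, which is the only one we know of, first writes the upper risk as an average of suprema over the focal sets. It locates each supremum at an endpoint, and collects the endpoint values into a closed form involving the empirical risk and a random minimum. The error is then split into three terms, each with its own bound. We keep the general plan of comparing with an empirical risk, but use the empirical risk of $n+1$ observations. Its terms and weights already match the $n+1$ focal sets, so the upper risk never has to be evaluated. What remains is one telescoping sum and a tail bound for a sample mean.

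The ingredients have well-known origins. Adjoining the next observation to the sample is the basic device of conformal prediction \citep{vovk2022} and conformal risk control \citep{angelopoulos2024}. Closest to our use of it is the fact that the Dempster-Hill band of distribution functions contains the empirical distribution function of the augmented sample; see \citet[Section 3.1]{allen2025}, who refer to \citet{vovk2022}. Controlling Riemann sums by total variation is classical \citep[Part II, Chapter 1]{polya1972}. Our contribution is to combine these two ideas for the upper risk. Related consistency results are given by \citet{williams2023} for measures in the MFGF credal set, and by \citet{vovk2018} for decisions based on conformal predictive distributions.

\section{Background on MFGF}

We work in the setting of Theorems 1 and 2 of \citet{williams2024}. Let $Y_1,Y_2,\dots$ be independent draws from a continuous distribution $\prob$ on $[a,b]$, of which the first $n$ are observed. After discarding a null event, the draws are distinct and lie in $(a,b)$. Write $Y_{(1)}<\dots<Y_{(n)}$ for the ordered observations, and put $Y_{(0)}:=a$ and $Y_{(n+1)}:=b$. With the identity as nonconformity score, the MFGF distribution $\mu$ gives mass $1/(n+1)$ to each of the {\em focal sets}
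\[
A_n(v):=(Y_{(v-1)},Y_{(v)}),\qquad v\in\{1,\dots,n+1\}.
\]
This is the {\em Dempster-Hill procedure} \citep{hill1968,augustin2004}.

The upper probability $\umu(B)$ is the fraction of focal sets that meet $B$. The {\em credal set} $\cred(\mu)$ consists of the probability measures $\Delta$ with $\Delta(B)\le\umu(B)$ for all Borel sets $B$. For instance, it contains the uniform distribution on any selection of one point from each focal set. Every $\Delta\in\cred(\mu)$ puts no mass outside the focal sets and at most $1/(n+1)$ on each of them. Since its total mass is one,
\begin{equation}\label{eq:mass}
\Delta\{A_n(v)\}=\frac{1}{n+1}\qquad\text{for every } v,
\end{equation}
as also noted in \citet{williams2023}.

\section{Decision theory with one more observation}

Throughout, the loss $\ell(\vartheta,\cdot):[a,b]\to[0,\infty)$ is convex for each $\vartheta\in\Theta$. The true risk, the empirical risk of $m$ draws, and the MFGF upper risk are
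\begin{gather*}
\risk(\vartheta):=\int\ell(\vartheta,y)\,d\prob(y),\qquad
\risk_m(\vartheta):=\frac1m\sum_{i=1}^m\ell(\vartheta,Y_i),\\
\risk_\mu(\vartheta):=\sup_{\Delta\in\cred(\mu)}\int\ell(\vartheta,y)\,d\Delta(y).
\end{gather*}
The bounds are expressed through the constants
\[
M:=\sup_{\vartheta}\ell(\vartheta,a)+\sup_{\vartheta}\ell(\vartheta,b),\qquad
L(\vartheta):=\sup_{y}\ell(\vartheta,y)-\inf_{y}\ell(\vartheta,y).
\]
Hoeffding's inequality \citep[Theorem 2]{hoeffding1963}, for the mean of $m$ independent variables with values in an interval of length $L(\vartheta)$, states that
\begin{equation}\label{eq:hoeffding}
\prob\big\{|\risk_m(\vartheta)-\risk(\vartheta)|>t\big\}\le 2e^{-2mt^2/L^2(\vartheta)},\qquad t>0.
\end{equation}
If $L(\vartheta)=0$, then all three risks coincide, and we read such bounds as zero.

\subsection{Consistency of the MFGF upper risk}

Although $\risk_\mu$ depends only on $Y_1,\dots,Y_n$, we compare it with $\risk_{n+1}$. The draw $Y_{n+1}$ is used only in the analysis.

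\begin{lemma}[comparison with the augmented sample]\label{lem:compare}
For every $\vartheta\in\Theta$,
\[
|\risk_\mu(\vartheta)-\risk_{n+1}(\vartheta)|
\le\frac{\ell(\vartheta,a)+\ell(\vartheta,b)-2\inf_y\ell(\vartheta,y)}{n+1}
\le\frac{M}{n+1}.
\]
\end{lemma}

\begin{proof}
Write $f:=\ell(\vartheta,\cdot)$, and sort $Y_1,\dots,Y_{n+1}$ as $Z_1<\dots<Z_{n+1}$. Deleting $Y_{n+1}$ from this list shows that $Y_{(v)}\in\{Z_v,Z_{v+1}\}$ for $1\le v\le n$. Hence $Z_v\in[Y_{(v-1)},Y_{(v)}]$ for $1\le v\le n+1$.

Pick any points $y_v\in A_n(v)$. The pairs $\{y_v,Z_v\}$ lie in successive intervals, so listing $a$, then each pair in increasing order, then $b$, gives a nondecreasing sequence. Along it the convex function $f$ first falls and then rises, where either phase may be empty. Its absolute increments therefore telescope to at most $\{f(a)-\inf f\}+\{f(b)-\inf f\}$. Each pair supplies one of these increments, so
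\[
\bigg|\frac{1}{n+1}\sum_{v=1}^{n+1}f(y_v)-\frac{1}{n+1}\sum_{v=1}^{n+1}f(Z_v)\bigg|
\le\frac{f(a)+f(b)-2\inf f}{n+1}.
\]
The second average is $\risk_{n+1}(\vartheta)$. Given $\Delta\in\cred(\mu)$, integrate each $y_v$ against $\Delta\{\,\cdot\mid A_n(v)\}$. This preserves the bound and, by \eqref{eq:mass}, turns the first average into $\int f\,d\Delta$. Taking the supremum over $\Delta$ gives the first inequality of the lemma. The second holds because $f\ge0$. $\hfill\square$
\end{proof}

The outer inequality below is Theorem 1 of \citet{williams2024}, under the same hypotheses.

\begin{theorem}[pointwise consistency]\label{thm:pointwise}
Let $\vartheta\in\Theta$ and $\epsilon>0$. If $n\ge3M/\epsilon-1$, then
\[
\prob\big\{|\risk_\mu(\vartheta)-\risk(\vartheta)|>\epsilon\big\}
\le2e^{-\frac89(n+1)\epsilon^2/L^2(\vartheta)}
\le2e^{-\frac29n\epsilon^2/L^2(\vartheta)}.
\]
\end{theorem}

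\begin{proof}
By Lemma \ref{lem:compare}, $|\risk_\mu(\vartheta)-\risk_{n+1}(\vartheta)|\le\epsilon/3$, so the event on the left implies $|\risk_{n+1}(\vartheta)-\risk(\vartheta)|>2\epsilon/3$. Apply \eqref{eq:hoeffding} with $m=n+1$ and $t=2\epsilon/3$. $\hfill\square$
\end{proof}

This completes the proof of the main theorem. The spare factor of four in the exponent can also be spent in either of two ways. In both remarks we write $L:=L(\vartheta)$ and assume $L>0$.

\begin{remark}[doing without the citation of Hoeffding's inequality]
The original bound needs only the following standard crude estimate \citep[cf.][]{azuma1967}. The variable $X:=\ell(\vartheta,Y_1)-\risk(\vartheta)$ has mean zero and $|X|\le L$. Bounding the exponential by its chord on $[-L,L]$ gives $\E e^{\pm\lambda X}\le\cosh(\lambda L)\le e^{\lambda^2L^2/2}$. Independence and Markov's inequality, with $\lambda=t/L^2$, then give
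\[
\prob\big\{|\risk_m(\vartheta)-\risk(\vartheta)|>t\big\}
\le2e^{-m\lambda t+m\lambda^2L^2/2}=2e^{-mt^2/(2L^2)}.
\]
At $m=n+1$ and $t=2\epsilon/3$, this is already below $2e^{-\frac29n\epsilon^2/L^2}$.
\end{remark}

\begin{remark}[doing without the condition on $n$]
The original bound $2e^{-\frac29n\epsilon^2/L^2}$ holds for every $n\ge1$, even if $M=\infty$, as happens for squared error loss with $\Theta=\mathbb{R}$. Indeed, the event is empty if $\epsilon\ge L$, and the bound is at least $2e^{-2/3}>1$ if $n\epsilon^2\le3L^2$. In the remaining case $n\epsilon>3L$, so the first inequality of Lemma \ref{lem:compare} gives $|\risk_\mu(\vartheta)-\risk_{n+1}(\vartheta)|\le2L/(n+1)<2\epsilon/3$. Now apply \eqref{eq:hoeffding} with $m=n+1$ and $t=\epsilon/3$.
\end{remark}

Lemma \ref{lem:compare} holds for all $\vartheta$ at once, so it also transfers uniform convergence from the empirical risk to the upper risk. If a supremum below is not measurable, read $\prob$ as outer probability.

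\begin{definition}[uniform convergence property]\label{def:ucp}
A real-valued function $g$ is a witness for $(\prob,\ell)$ if
\[
\prob\Big\{\sup_\vartheta|\risk_m(\vartheta)-\risk(\vartheta)|>\epsilon\Big\}<\alpha
\]
whenever $\epsilon,\alpha>0$ and $m\ge g(\epsilon,\alpha)$. The uniform convergence property means that a witness exists.
\end{definition}

\begin{theorem}[uniform consistency]\label{thm:uniform}
Let $g$ be a witness, let $\epsilon,\alpha>0$, and let $0<\delta\le2\epsilon/3$. If $n\ge\max\{g(\delta,\alpha),3M/\epsilon\}-1$, then
\[
\prob\Big\{\sup_\vartheta|\risk_\mu(\vartheta)-\risk(\vartheta)|>\epsilon\Big\}<\alpha.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:compare}, the event implies $\sup_\vartheta|\risk_{n+1}(\vartheta)-\risk(\vartheta)|>2\epsilon/3\ge\delta$. This has probability less than $\alpha$, since $n+1\ge g(\delta,\alpha)$. $\hfill\square$
\end{proof}

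Theorem 2 of \citet{williams2024} is printed with the condition $n\ge\max\{g(\epsilon,\alpha),3M/\epsilon-1\}$. Its proof leaves only $\epsilon/3$ for the empirical error, and so establishes the statement with $g(\epsilon/3,\alpha)$ in place of $g(\epsilon,\alpha)$. That statement follows from the case $\delta=\epsilon/3$ above. Moreover, $\tilde g(\epsilon,\alpha):=g(2\epsilon/3,\alpha)$ is again a witness, and Theorem \ref{thm:uniform} gives the printed statement exactly for $\tilde g$. For an arbitrary witness the printed statement is false, as the next section shows.

\section{Numerical illustration}

Let $\prob$ be uniform on $[0,1]$, and let $\Theta$ consist of a single action with loss $1-y$, so that $\risk=1/2$ and $M=1$. Take
\[
n=9,\qquad\epsilon=2/5,\qquad\alpha=0.8/9!.
\]
Put $S_m:=Y_1+\dots+Y_m$. The formula for the volume of a simplex gives $\prob(S_m<s)\le s^m/m!$ for $s>0$, with equality when $s\le1$. By symmetry,
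\[
\prob\big\{|\risk_m-\risk|>\epsilon\big\}=2\,\prob(S_m<m/10)\le p_m:=\frac{2(m/10)^m}{m!}.
\]
Here $p_{m+1}/p_m=(1+1/m)^m/10<1$ and $p_9<0.78/9!<\alpha$. We may thus choose a witness with $g(\epsilon,\alpha)=9$, its other values being supplied by \eqref{eq:hoeffding}. Since $3M/\epsilon-1=6.5$, the printed sample size condition holds.

On the other hand, the upper risk is approached by moving the mass of each focal set toward its left endpoint. Hence $\risk_\mu=\frac1{10}\sum_{v=1}^{10}(1-Y_{(v-1)})=1-S_9/10$, and
\[
\prob\big\{|\risk_\mu-\risk|>\epsilon\big\}\ge\prob(S_9<1)=1/9!>\alpha.
\]
Some adjustment of the printed condition, such as the one in Theorem \ref{thm:uniform}, is therefore necessary.

\end{document}
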